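# On the Two Lovász Theta SDPs with Triangle Inequalities: A Tight Gap of Order $n^{1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Lovász theta function has two standard formulations as a semidefinite program (SDP). Galli and Letchford found that the two can give different bounds once the same cutting planes are added to both. In their example, the difference is about 2.4%. We show that, over all $n$-node graphs and all collections of non-negativity and homogeneous triangle inequalities, the largest ratio between the two bounds is $\Theta(n^{1/4})$. The upper bound extends to all facets of the Boolean quadric polytope whose integer coefficients have bounded absolute sum. The lower bound comes from explicit graphs on which the homogeneous triangle inequalities make one SDP exact, but leave the other too large by a factor $\Omega(n^{1/4})$. These examples require some non-negativity inequalities to be left out. This is unavoidable, since the ratio is $O(\log n)$ when all of them are present. We also determine which finite lists of facets, applied throughout the graph, give a polynomial ratio.

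**Keywords:** stable set problem; semidefinite programming; Lovász theta function; triangle inequalities

## 1 Introduction

Let $G=(V,E)$ be an undirected graph. A set of nodes is *stable* if it contains no edge, and the *stability number* $\alpha(G)$ is the size of a largest stable set. The *theta function* $\vartheta(G)$ of Lovász [11] is an efficiently computable upper bound on $\alpha(G)$. It is the optimal value of an SDP with a trace constraint, due to Lovász, and also of a slightly larger SDP, due to Grötschel *et al.* [9]. Following Galli & Letchford [8], we call these `SDP1` and `SDP2`.

Both SDPs can be tightened with cutting planes, of which the most common are the non-negativity and triangle inequalities. It is shown in [8] that any collection of homogeneous cutting planes does at least as well in `SDP2` as in `SDP1`, and sometimes strictly better. This leaves open how much one can lose by choosing the smaller SDP.

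We settle this, up to a constant factor, for the inequalities used in [8]. The main results are as follows.

- For any collection of non-negativity and homogeneous triangle inequalities, the bound from `SDP1` is at most $56\,n^{1/4}$ times the bound from `SDP2`. A bound of the same order holds for all facets of the Boolean quadric polytope of bounded size (Theorem 1).
- For every large $n$, there is a graph on which the homogeneous triangle inequalities bring `SDP2` down to $\alpha(G)$, while `SDP1` stays at $\Omega(n^{1/4})\,\alpha(G)$. One may also add all but $n^{3/2}$ of the non-negativity inequalities (Theorem 2). If one adds every one of them, the ratio is $O(\log n)$ (Proposition 1).
- If one fixes a finite list of facets and adds all copies of them, the worst-case ratio is either $\Theta(n^{1/4})$ or $O(\log n)$. The coefficients show which case applies (Theorem 3).

We recall earlier work in Section 2. Upper bounds on the ratio are proved in Section 3, and lower bounds in Section 4. Section 5 shows that more general cutting planes can give larger ratios, and Section 6 concludes.

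We write $n$ for $|V|$, and $e$, $J$ and $I$ for the all-ones vector, all-ones matrix and identity matrix of the appropriate order. For symmetric matrices, $A\bullet A'$ is $\mathrm{Tr}(AA')$, $A\circ A'$ is the entrywise product, and $A\succeq A'$ means that $A-A'$ is positive semidefinite (psd). The objective value of a feasible solution is called its *profit*.

Two standard facts are used without comment. A matrix is psd exactly when it is the Gram matrix of some vectors, and the entrywise product of psd matrices is psd.

## 2 Literature Review

### 2.1 The two SDPs

The program `SDP1` [11] is

$$\max\big\{J\bullet Z:\ \mathrm{Tr}(Z)=1,\ \ Z_{ij}=0\ \ (\{i,j\}\in E),\ \ Z\succeq 0\big\},$$

and the program `SDP2` [9] is

$$\max\big\{e^Tx:\ \mathrm{diag}(X)=x,\ \ X_{ij}=0\ \ (\{i,j\}\in E),\ \ X\succeq xx^T\big\}.$$

The feasible region of `SDP2` is convex. For each feasible solution, there are vectors $v_0,\dots,v_n$ with $\|v_0\|=1$, $X_{ij}=v_i^Tv_j$ and $x_i=v_0^Tv_i=\|v_i\|^2$.

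Gruber & Rendl [10] passed from `SDP2` to `SDP1` by dividing $X$ by its trace. The mapping in the other direction, due to Yildirim & Fan-Orzechowski [16] and completed in [8], rescales each Gram vector by its own factor. De Carli Silva & Tunçel [3] study such equivalences for cones that are invariant under diagonal scaling.

### 2.2 Cutting planes

The *Boolean quadric polytope* $\mathrm{BQP}_n$ is the convex hull of the points $(x,y)$ with $x\in\{0,1\}^n$ and $y_{ij}=x_ix_j$ for all pairs $\{i,j\}$. Padberg [13] showed that its facets include

$$-y_{ij}\le 0, \tag{1}$$

$$y_{ik}+y_{jk}-y_{ij}-x_k\le 0, \tag{2}$$

$$x_i+x_j+x_k-y_{ij}-y_{ik}-y_{jk}\le 1. \tag{3}$$

We call (1) a *non-negativity* inequality, and (2) and (3) the *homogeneous* and *inhomogeneous triangle* inequalities.

A valid inequality is added to `SDP2` by writing $X_{ij}$ for $y_{ij}$. If its right-hand side is zero, it can also be added to `SDP1`, by writing $Z_{ii}$ for $x_i$ and $Z_{ij}$ for $y_{ij}$ [8]. Adding all of (1) to either SDP gives the bound $\vartheta'(G)$ of Schrijver [15]. Triangle inequalities were added to `SDP2` by Lovász & Schrijver [12] and Gruber & Rendl [10], and to `SDP1` by Dukanovic & Rendl [5].

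### 2.3 Comparisons between bounds

Galli & Letchford [8] added one inequality (2), and no non-negativity inequalities, to the SDPs for the 5-cycle. They obtained 2.224 from `SDP1` and 2.172 from `SDP2`. They also observed differences on small random graphs. Gaar [7] proved that `SDP2` is at least as strong as `SDP1` when exact subgraph constraints are added, and reported further numerical differences. We are not aware of a published estimate of the worst-case ratio.

Our proofs are related to the comparison of $\vartheta$ with $\vartheta'$. Squaring the entries of a feasible matrix is a known way to make it non-negative. It gives $\vartheta'(G)\ge\vartheta(G)^2/n$; see Balla [1]. Graphs with $\vartheta'<\vartheta$ were found by Best (see [15]) and Samorodnitsky [14], and the size of that gap is discussed by Balla *et al.* [2]. For a tight result here, we use graphs that meet the squaring bound up to a constant, and whose primal and dual certificates have bounded off-diagonal entries. These are built in Subsection 4.1.

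## 3 Upper Bounds on the Ratio

Subsection 3.1 defines the cutting planes that we allow. Subsection 3.2 gives a mapping from `SDP1` to `SDP2` that respects them, and Subsection 3.3 bounds the profit lost.

### 3.1 Cuts and their sizes

**Definition 1** *A* cut *is an inequality $\lambda^Tx+\mu^Ty\le\nu$, with $\lambda,\mu,\nu$ integral, that is valid for $\mathrm{BQP}_n$. Its* size *is $\|\lambda\|_1+\|\mu\|_1$. A cut*

- *is* homogeneous *if $\nu=0$;*
- *is* proper *if $(\lambda,\nu)\neq 0$, or if it is of the form (1);*
- hides non-negativity *if it is homogeneous, $\lambda\ne0$, and some pair $\{i,j\}$ has $\lambda_i=\lambda_j=0$ and $\mu_{ij}\neq 0$.*

Evaluating a cut at the 0-1 vectors with at most two ones shows that $\nu\ge 0$, and that every homogeneous cut satisfies

$$\lambda_i\le 0\quad\text{and}\quad \lambda_i+\lambda_j+\mu_{ij}\le 0\qquad(i\neq j). \tag{4}$$

So a cut with $(\lambda,\nu)=0$ is a sum of non-negativity inequalities. It follows that every facet of $\mathrm{BQP}_n$, written with coprime integer coefficients, is proper.

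The cuts (1), (2) and (3) have sizes 1, 4 and 6. Of these, only (2) hides non-negativity. The name reflects the fact that deleting the terms involving $k$ turns (2) into (1).

For a cut and a symmetric matrix $A$, we write

$$\ell(A)=\sum_i\lambda_iA_{ii}+\sum_{i<j}\mu_{ij}A_{ij}.$$

Given a set $\mathcal F$ of cuts, we define two bounds:

- $\vartheta_2(G,\mathcal F)$ is the value of `SDP2` with $\ell(X)\le\nu$ added for each cut in $\mathcal F$;
- $\vartheta_1(G,\mathcal F)$ is the value of `SDP1` with $\ell(Z)\le 0$ added for each homogeneous cut in $\mathcal F$.

As shown in [8], the Gruber–Rendl mapping gives

$$\alpha(G)\le\vartheta_2(G,\mathcal F)\le\vartheta_1(G,\mathcal F)\le\vartheta(G).$$

### 3.2 A mapping that respects the cuts

Let $\mathcal F$ be a set of proper cuts of size at most $B$, where $B\ge1$, and put $\beta=\vartheta_2(G,\mathcal F)$. Let $Z$ be a feasible solution to `SDP1`, with profit $\gamma>0$, that satisfies the non-negativity inequalities in $\mathcal F$.

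Take Gram vectors $g_1,\dots,g_n$ for $Z$, and let $g_0$ be the unit vector $\gamma^{-1/2}\sum_{i\in V} g_i$. Put $c_i=g_0^Tg_i/\|g_i\|$, with $c_i=0$ when $g_i=0$. The numbers $c_i^2$ are those used in [16]. For $0<\tau\le1$, define

$$U_\tau=\{i\in V:\ c_i\ge\sqrt\tau\}.$$

We have $\sqrt\gamma=\sum_{i\in V}c_i\|g_i\|$ and $\sum_{i\in V}\|g_i\|^2=1$. Dropping the negative terms and applying the Cauchy–Schwarz inequality gives

$$\gamma\ \le\ \sum_{i:\,c_i>0}c_i^2\ =\ \int_0^1|U_\tau|\,d\tau. \tag{5}$$

We bound $|U_\tau|$ by building a solution to `SDP2`. The idea is to mix a rescaled submatrix of $Z$ with its entrywise square. The linear part retains more profit, while the square keeps the negative entries close to zero.

**Lemma 1** *Let $0<\tau\le1$, $0<\xi\le 1/B$ and $a,b\ge0$ satisfy*

$$a+b\le \xi/B,\qquad a\tau+b\tau^2\ge\xi^2. \tag{6}$$

*Suppose also that at least one of the following holds:*

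*(i) $at+bt^2\ge-1/(Bn)$ for all real $t$;*

*(ii) $\mathcal F$ contains all non-negativity inequalities;*

*(iii) no cut in $\mathcal F$ hides non-negativity.*

*Then $|U_\tau|\le 2\beta/\xi$.*

**Proof.** Write $U=U_\tau$, and let $C$ be the Gram matrix of the vectors $\sqrt\tau\,g_i/(g_0^Tg_i)$ for $i\in U$. Each of these has length at most 1 and inner product $\sqrt\tau$ with $g_0$. Hence $|C_{ij}|\le1$, and $C=\tau J+R$ with $R$ psd. Also, $C_{ij}$ is a positive multiple of $Z_{ij}$. Since $C\circ C=\tau^2J+2\tau R+R\circ R$, condition (6) gives

$$aC+b\,(C\circ C)\ \succeq\ \xi^2J.$$

The entries of the matrix on the left have absolute value at most $\xi/B$. Raise its diagonal entries to $\xi$, and add zero rows and columns for the nodes outside $U$. The resulting matrix $A$, together with its diagonal, is feasible for `SDP2`.

The matrix $I/n$ is the average of the matrices representing single nodes. It is therefore feasible for `SDP2` and satisfies every cut. Thus

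$$X=\tfrac12\,(A+I/n)$$

is feasible for `SDP2`, with profit at least $\xi|U|/2$. It remains to check that $X$ satisfies each cut in $\mathcal F$. There are four cases. In the first three, $A$ itself satisfies the cut.

First, suppose that $\nu\ge1$. All entries of $A$ have absolute value at most $1/B$, so $\ell(A)\le1\le\nu$.

Second, suppose that the cut is $-y_{ij}\le0$. Then $Z_{ij}\ge0$, and so $A_{ij}\ge0$.

Third, suppose that $\nu=0$ and $\lambda_k\ne0$ for some $k\in U$. By (4), the diagonal of $A$ contributes at most $-\xi$ to $\ell(A)$. The other entries contribute at most $B\cdot\xi/B$. So $\ell(A)\le0$.

Since the cut is proper, the only remaining case is that $\nu=0$, $\lambda\neq0$ and $\lambda$ vanishes on $U$. By (4), we have $\ell(I/n)\le-1/n$, and $\mu_{ij}\le0$ for all $i,j\in U$. Moreover,

$$\ell(A)=\sum_{\{i,j\}\subseteq U}\mu_{ij}A_{ij}.$$

Under (i), each $A_{ij}$ is at least $-1/(Bn)$. Under (ii), each $A_{ij}$ is non-negative. Under (iii), each $\mu_{ij}$ in the sum is zero. So $\ell(A)\le1/n$ in all three situations, and $\ell(X)\le0$. $\square$

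### 3.3 The loss in profit

**Theorem 1** *For every graph $G$ on $n$ nodes and every set $\mathcal F$ of proper cuts of size at most $B$, where $B\ge 1$,*

$$\vartheta_1(G,\mathcal F)\ \le\ 14\,B\,n^{1/4}\,\vartheta_2(G,\mathcal F).$$

**Proof.** Let $Z$ attain $\vartheta_1(G,\mathcal F)$. We apply Lemma 1 twice.

First take $\xi=\tau^2/B$, $a=0$ and $b=\xi/B$. Conditions (6) and (i) hold, so

$$|U_\tau|\le 2B\beta\,\tau^{-2}. \tag{7}$$

Next suppose that $\tau\ge1/n$, and take

$$\xi=\frac1{2B}\Big(\frac{\tau^2}{n}\Big)^{1/3},\qquad a=\frac{\xi^2}{\tau},\qquad b=\frac{\xi}{2B}.$$

Then $\xi\le\tau/(2B)$, so $a\le b$ and (6) holds. The minimum of $at+bt^2$ is

$$-\frac{a^2}{4b}=-\frac{B\xi^3}{2\tau^2}=-\frac1{16B^2n},$$

so (i) holds as well. Therefore

$$|U_\tau|\le 4B\beta\,n^{1/3}\tau^{-2/3}. \tag{8}$$

This is also true for $\tau<1/n$, because the right-hand side then exceeds $n$.

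In (5), we use (8) for $\tau\le n^{-1/4}$ and (7) for larger $\tau$. This yields

$$\gamma\ \le\ 12B\beta\,n^{1/3}n^{-1/12}+2B\beta\,n^{1/4}\ =\ 14B\beta\,n^{1/4}.\qquad\square$$

The only cuts that $Z$ had to satisfy were the non-negativity inequalities in $\mathcal F$. So, if $\mathcal F$ contains none, Theorem 1 holds with $\vartheta(G)$ on the left.

In the other two situations covered by Lemma 1, the square is not needed.

**Proposition 1** *Let $\mathcal F$ be as in Theorem 1. If $\mathcal F$ contains all non-negativity inequalities, or if no cut in $\mathcal F$ hides non-negativity, then*

$$\vartheta_1(G,\mathcal F)\le(1+2B\ln n)\,\vartheta_2(G,\mathcal F).$$

**Proof.** Lemma 1, with $\xi=\tau/B$, $a=\xi/B$ and $b=0$, gives $|U_\tau|\le2B\beta/\tau$. Use this in (5) for $\tau\ge1/n$, and use $|U_\tau|\le n\beta$ for smaller $\tau$. $\square$

Both results extend to positive node weights $w_i$. In that case, `SDP1` has profit $\sum_{i,j}\sqrt{w_iw_j}Z_{ij}$, and the cuts are applied to the entries $Z_{ij}/\sqrt{w_iw_j}$ [8]. One takes $g_0=\gamma^{-1/2}\sum_i\sqrt{w_i}\,g_i$ and replaces $|U_\tau|$ with the weight of $U_\tau$, which is at most $n\beta$. The proofs are otherwise the same.

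## 4 Lower Bounds on the Ratio

We now show that the order $n^{1/4}$ is attained. Subsection 4.1 constructs a graph on which even approximate non-negativity has a large effect. In Subsection 4.2, we place a large clique next to it. The cuts that meet this clique force approximate non-negativity in `SDP2`, whereas `SDP1` can satisfy them by giving the clique a constant share of the trace. Subsection 4.3 draws the consequences.

### 4.1 A graph from finite fields

Let $q\ge8$ be a power of 2. For $t\in\mathbb F_q$, put $\psi(t)=(-1)^{\mathrm{tr}(t)}$, where $\mathrm{tr}$ is the trace from $\mathbb F_q$ to $\mathbb F_2$. For $u,z\in\mathbb F_{q^2}$, put

$$N(z)=z^{q+1},\qquad\langle u,z\rangle=uz^q+u^qz.$$

Both quantities lie in $\mathbb F_q$. We need the following standard character sum, where $m\in\mathbb F_q$:

$$\sum_{u\in\mathbb F_{q^2}}\psi\big(mN(u)+\langle u,z\rangle\big)=
\begin{cases}q^2&\text{if } m=0,\ z=0,\\ 0&\text{if } m=0,\ z\ne0,\\ -q\,\psi\big(N(z)/m\big)&\text{if } m\neq0.\end{cases} \tag{9}$$

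The second case holds because $u\mapsto\langle u,z\rangle$ is a linear map onto $\mathbb F_q$. For the third, $N$ takes each non-zero value $q+1$ times, so $\sum_u\psi(mN(u))=1-(q+1)=-q$. One then uses the identity $mN(u+z/m)=mN(u)+\langle u,z\rangle+N(z)/m$.

Our matrices are indexed by the $q^3$ elements of the additive group $\Gamma=\mathbb F_{q^2}\times\mathbb F_q$. The entry in position $(i,j)$ depends only on $i+j$, which we write as $(z,t)$. As the characteristic is 2, the diagonal corresponds to $(z,t)=(0,0)$.

For non-zero $d\in\mathbb F_q$, let $P_d$ be the matrix with entries

$$\frac1q\sum_{u\in\mathbb F_{q^2}}\psi\big(tN(u)/d+\langle u,z\rangle\big).$$

Each summand has the form $\chi(i)\chi(j)$ for a real character $\chi$ of $\Gamma$, so $P_d$ is psd. By (9), its diagonal entries equal $q$. Its other entries equal $0$ if $t=0$, and $-\psi(dN(z)/t)$ if $t\ne0$. These matrices were suggested by the pencil of conics underlying the maximal arcs of Denniston [4].

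Let $S$ be the matrix with entries $\psi(N(z))$ if $t=0$, and $0$ otherwise. It is block diagonal. The eigenvalues of each block are the sums (9) with $m=1$, which are $\pm q$. Hence $qI+S$ and $qI-S$ are psd.

Choose $d_1,d_2,d_3\in\mathbb F_q$ that are linearly independent over $\mathbb F_2$, and define

$$M=J+P_{d_1+d_2}+P_{d_1+d_3}+P_{d_2+d_3}+2P_{d_1+d_2+d_3}+(qI+S),$$

$$D=P_{d_1}+P_{d_2}+P_{d_3}+(qI-S).$$

Let $H_q$ be the graph on $\Gamma$ in which $i$ and $j$ are adjacent exactly when $M_{ij}=0$.

**Lemma 2** *(a) The matrix $M$ satisfies $M\succeq J$. Its diagonal entries equal $6q+2$, and its other entries lie in $[-4,4]$.*

*(b) Let $\eta\ge0$. If $X$ is psd, vanishes on the edges of $H_q$, and has all entries at least $-\eta$, then*

$$J\bullet X\le 4q\,\mathrm{Tr}(X)+2\eta q^6.$$

**Proof.** By construction, $M\succeq J$ and $D\succeq0$. When $t\ne0$, put $\varepsilon_h=\psi(d_hN(z)/t)$ for $h=1,2,3$. The corresponding entries of $M$ and $D$ are

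$$1-\varepsilon_1\varepsilon_2-\varepsilon_1\varepsilon_3-\varepsilon_2\varepsilon_3-2\varepsilon_1\varepsilon_2\varepsilon_3
\qquad\text{and}\qquad-(\varepsilon_1+\varepsilon_2+\varepsilon_3).$$

Table 1 lists all of the entries, and (a) follows.

| Position $(z,t)$ | $M$ | $D$ | Edge of $H_q$? |
|---|---|---|---|
| diagonal | $6q+2$ | $4q-1$ | |
| $t=0$, $z\neq0$, $\psi(N(z))=1$ | $2$ | $-1$ | no |
| $t=0$, $\psi(N(z))=-1$ | $0$ | $1$ | yes |
| $t\ne0$, no $\varepsilon_h$ negative | $-4$ | $-3$ | no |
| $t\ne0$, one $\varepsilon_h$ negative | $4$ | $-1$ | no |
| $t\ne0$, two $\varepsilon_h$ negative | $0$ | $1$ | yes |
| $t\ne0$, three $\varepsilon_h$ negative | $0$ | $3$ | yes |

Table 1: The entries of $M$ and $D$.

For (b), note that $J\bullet X\le(D+J)\bullet X$, since $D$ and $X$ are psd. The matrix $D+J$ equals $4q$ on the diagonal, and $0$ or $-2$ on each non-edge. The edges contribute nothing, and each of the fewer than $q^6$ remaining off-diagonal positions contributes at most $2\eta$. $\square$

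In particular, $\vartheta(H_q)\ge q^3/(6q+2)$, whereas $\vartheta'(H_q)\le4q$.

### 4.2 The main construction

A *copy* of a cut is obtained by mapping the nodes that occur in it injectively into $V$. A copy is again a cut, with the same size, and it is proper if the original is.

**Theorem 2** *Let $\pi$ be a cut of size at most $B$ that hides non-negativity. There is a constant $c>0$, depending only on $B$, with the following property. For every sufficiently large $n$, there are a graph $G$ on $n$ nodes, a set $\mathcal F_0$ of copies of $\pi$, and a set $\mathcal N$ of at most $n^{3/2}$ non-negativity inequalities, such that*

$$\vartheta_2(G,\mathcal F)=\alpha(G)\qquad\text{and}\qquad\vartheta_1(G,\mathcal F)\ge c\,n^{1/4}\,\alpha(G)$$

*for every set $\mathcal F$ of proper cuts of size at most $B$ that contains $\mathcal F_0$ and is disjoint from $\mathcal N$. If $\pi$ is the triangle inequality (2), then $\mathcal F_0$ involves only stable triples.*

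**Proof.** Let $q$ be the largest power of 2 with $2Bq^4\le n$. Then $n<32Bq^4$, and we may assume that $q\ge\max\{8,B\}$. Put $r=n-q^3-5q$, so that $r\ge Bq^4$.

To form $G$, take the disjoint union of $H_q$ and a clique $K$ on $r$ nodes. Then add a stable set $T$ of $5q$ nodes, each adjacent to all of $\Gamma\cup K$.

Number the nodes of $\pi$ so that $\lambda_1=\lambda_2=0$ and $\mu_{12}\ne0$. By (4), $\mu_{12}\le-1$. Let $\mathcal F_0$ consist of all copies of $\pi$ that send nodes 1 and 2 to non-adjacent nodes of $H_q$, and the remaining nodes into $K$. For (2), these are stable triples. Let $\mathcal N$ consist of the non-negativity inequalities for the pairs within $\Gamma$. There are fewer than $q^6\le n^{3/2}$ of them.

We deal with `SDP1` first. Let $W$ equal $M$ on $\Gamma\times\Gamma$, equal $4B$ on the rest of the diagonal, and be zero elsewhere. It is psd and vanishes on the edges of $G$. It also satisfies every non-negativity inequality outside $\mathcal N$.

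Any other homogeneous cut in $\mathcal F$ has $\lambda\le0$ and $\lambda\ne0$. The diagonal entries of $W$ are at least $4B$, and the other entries have absolute value at most 4. Hence $\ell(W)\le-4B+4B=0$, and $W/\mathrm{Tr}(W)$ is feasible. By Lemma 2(a),

$$J\bullet W\ge q^6,\qquad \mathrm{Tr}(W)\le q^3(6q+2)+4Bn\le135B^2q^4.$$

It follows that

$$\vartheta_1(G,\mathcal F)\ge\frac{q^2}{135B^2}. \tag{10}$$

Now let $(x,X)$ be a feasible solution to `SDP2` that satisfies $\mathcal F_0$, with vectors $v_0,\dots,v_n$ as in Subsection 2.1. We show in three steps that $e^Tx\le5q$.

First, we separate $T$ from the other nodes. Write $v_0=v'+v''$, where $v''$ lies in the span of $\{v_i:i\in T\}$ and $v'$ is orthogonal to that span. Put $\rho=\|v'\|^2$, so that $\|v''\|^2=1-\rho$.

For $i\in T$, we have $\|v_i\|^2=v_i^Tv''$, and hence $x_i\le1-\rho$. For $i\in\Gamma\cup K$, the vector $v_i$ is orthogonal to $v''$. So $\|v_i\|^2=v_i^Tv'$, and hence $x_i\le\rho$. Let $v_K=\sum_{s\in K}v_s$. The summands are pairwise orthogonal, so $\|v_K\|^2=\sum_{s\in K}x_s=v_K^Tv'$, which gives $\|v_K\|^2\le\rho$. Thus

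$$\sum_{s\in K}x_s\le\rho,\qquad\Big|\sum_{s\in K}X_{is}\Big|=|v_i^Tv_K|\le\rho\quad(i\in\Gamma). \tag{11}$$

Second, we show that $X$ is nearly non-negative on $\Gamma$. Fix non-adjacent $i,j\in\Gamma$, and average the cuts in $\mathcal F_0$ that send 1 to $i$ and 2 to $j$. Apart from $\mu_{12}X_{ij}$, each term is a multiple of $x_s$, $X_{is}$, $X_{js}$ or $X_{ss'}$, where $s$ and $s'$ are distinct nodes of $K$. The last of these is zero. By (11), each of the others has an average of absolute value at most $\rho/r$. Therefore $\mu_{12}X_{ij}\le B\rho/r$, and so

$$X_{ij}\ge-\rho/q^4.$$

Third, we bound $\sigma=\sum_{i\in\Gamma}x_i$. Since $\sigma$ is the inner product of $v'$ with $\sum_{i\in\Gamma}v_i$, the Cauchy–Schwarz inequality and Lemma 2(b) give

$$\sigma^2\ \le\ \rho\sum_{i,j\in\Gamma}X_{ij}\ \le\ 4q\rho\,\sigma+2q^2\rho^2.$$

Hence $\sigma\le(2+\sqrt6)\,q\rho$. Adding the contributions of $\Gamma$, $K$ and $T$, we obtain

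$$e^Tx\ \le\ \big((2+\sqrt6)q+1\big)\rho+5q(1-\rho)\ \le\ 5q.$$

As $T$ is stable, $\vartheta_2(G,\mathcal F)=\alpha(G)=5q$. By (10), the ratio of the two bounds is at least $q/(675B^2)$. The theorem follows, since $q>(n/(32B))^{1/4}$. $\square$

The remark after Theorem 1, applied to $\mathcal F_0$, shows that $\vartheta(G)\le14Bn^{1/4}\alpha(G)$ for these graphs. So the same cuts that close the whole gap in `SDP2` improve `SDP1` by at most a constant factor.

### 4.3 The worst-case ratio

Taking $\pi$ to be (2) and $B=4$ in Theorems 1 and 2 answers the question raised in the introduction.

**Corollary 1** *The maximum of $\vartheta_1(G,\mathcal F)/\vartheta_2(G,\mathcal F)$, over all graphs on $n$ nodes and all sets $\mathcal F$ of inequalities of the forms (1) and (2), is $\Theta(n^{1/4})$. This order is attained when $\mathcal F$ is the set of all inequalities (2), and also when it is the set of those on stable triples.*

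More generally, one may fix some types of cut and add them everywhere. For a finite list $\Pi$ of proper cuts, let $R_\Pi(n)$ be the largest ratio over graphs on $n$ nodes, when $\mathcal F$ consists of all copies of the members of $\Pi$.

**Theorem 3** *If $\Pi$ contains a cut that hides non-negativity, but does not contain the non-negativity inequality, then $R_\Pi(n)=\Theta(n^{1/4})$. For every other finite list of proper cuts, $R_\Pi(n)=O(\log n)$. The constants depend on $\Pi$.*

**Proof.** Let $B\ge1$ bound the sizes of the cuts in $\Pi$. In the first case, $\mathcal F$ meets the conditions of both Theorems 1 and 2. In the second case, Proposition 1 applies. $\square$

**Example 1:** For disjoint node sets $Q$ and $Q'$, Padberg [13] introduced the valid inequality

$$\sum_{i\in Q,\,j\in Q'}y_{ij}-\sum_{\{i,j\}\subseteq Q}y_{ij}-\sum_{\{i,j\}\subseteq Q'}y_{ij}-\sum_{j\in Q'}x_j\le0.$$

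It hides non-negativity whenever $|Q|\ge2$ and $|Q'|\ge1$. Each fixed choice of such cardinalities therefore gives a worst-case ratio of $\Theta(n^{1/4})$. On the other hand, the list consisting of $y_{ij}\le x_i$ and (3) gives a ratio of $O(\log n)$. $\square$

## 5 Other Cutting Planes

Theorem 1 assumes that the cuts are proper, and its bound depends on their size. Neither feature can be removed. We begin with improper cuts of size 2.

**Example 2:** Let $G$ be the disjoint union of $H_q$ and two cliques $K$ and $K'$, each on $q^2$ nodes. Let $\mathcal F$ consist of the cuts $-y_{ij}-y_{ss'}\le0$, for distinct $i,j\in\Gamma$, $s\in K$ and $s'\in K'$.

In `SDP2`, we have $\sum_{s,s'}X_{ss'}=v_K^Tv_{K'}\le1$. Averaging the cuts gives $X_{ij}\ge-q^{-4}$ for $i,j\in\Gamma$. As in the proof of Theorem 2, it follows that $\vartheta_2(G,\mathcal F)\le(2+\sqrt6)q+2\le5q$.

For `SDP1`, take the block diagonal matrix with blocks

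$$M\qquad\text{and}\qquad 4\begin{pmatrix}q^2I&J\\J&q^2I\end{pmatrix}.$$

It is psd, vanishes on the edges and satisfies $\mathcal F$. Its trace is at most $15q^4$, and its entries sum to at least $q^6$. So the ratio is at least $q/75$, which is of order $n^{1/3}$. $\square$

If the size is unrestricted, a single cut can bring the ratio close to the trivial limit $n$.

**Proposition 2** *For every graph $H$, there are a graph $G$ with twice as many nodes, and a set $\mathcal F$ consisting of one proper homogeneous cut, such that*

$$\vartheta_2(G,\mathcal F)\le4\,\alpha(H)\qquad\text{and}\qquad\vartheta_1(G,\mathcal F)\ge\tfrac25\,\vartheta(H).$$

**Proof.** Replace each node $i$ of $H$ with two non-adjacent nodes $i'$ and $i''$, and each edge with the four corresponding edges. Define a vector $w$ by $w_{i'}=1$ and $w_{i''}=3$. The incidence vector of any stable set of $G$ has $w^Tx\le4\alpha(H)$. So all 0-1 vectors satisfy

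$$(w^Tx)^2-4\alpha(H)\,w^Tx-(w^Te)^2\sum_{\{i,j\}\in E}x_ix_j\le0.$$

Linearising gives a homogeneous cut with every $\lambda_i$ negative. The edge terms vanish in both SDPs.

In `SDP2`, the cut implies that $(w^Tx)^2\le w^TXw\le4\alpha(H)\,w^Tx$. Hence $e^Tx\le w^Tx\le4\alpha(H)$.

For `SDP1`, take Gram vectors $g_i$ of an optimal solution for $H$. Assign $3g_i/\sqrt{10}$ to $i'$ and $-g_i/\sqrt{10}$ to $i''$. The resulting matrix $Z$ is feasible for `SDP1` and has profit $\frac25\vartheta(H)$. It satisfies the cut because $w^TZw=0$. $\square$

Feige [6] proved that, for infinitely many $m$, there is a graph $H$ on $m$ nodes with $\vartheta(H)/\alpha(H)\ge m/2^{O(\sqrt{\log m})}$. For these graphs, Proposition 2 gives a ratio of $n^{1-o(1)}$.

## 6 Concluding Remarks

The difference between `SDP1` and `SDP2` found in [8] can grow to a factor of order $n^{1/4}$ with triangle inequalities. No collection of facets of bounded size gives a larger order.

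The results also give a reason to add the non-negativity inequalities. In the experiments of [8], they improved the bound very little on their own. When cuts of bounded size are used, however, their presence rules out a polynomial loss from choosing `SDP1`, provided that the cuts are proper.

Our constants have not been optimised, and the graphs in Theorem 2 are far larger than those used in computations. We have not determined the best constant in Corollary 1 or the true dependence on $B$ in Theorem 1, and we make no claim that the logarithmic bound in Theorem 3 is tight.

## References

[1] I. Balla (2024) Orthonormal representations, vector chromatic number, and extension complexity. *Bull. London Math. Soc.*, 56.

[2] I. Balla, O. Janzer & B. Sudakov (2023) On MaxCut and the Lovász theta function. arXiv:2305.18252.

[3] M.K. de Carli Silva & L. Tunçel (2014) An axiomatic duality framework for the theta body and related convex corners. arXiv:1412.2103.

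[4] R.H.F. Denniston (1969) Some maximal arcs in finite projective planes. *J. Combin. Theory*, 6, 317–319.

[5] I. Dukanovic & F. Rendl (2007) Semidefinite programming relaxations for graph coloring and maximal clique problems. *Math. Program.*, 109, 345–365.

[6] U. Feige (1997) Randomized graph products, chromatic numbers, and the Lovász $\vartheta$-function. *Combinatorica*, 17, 79–90.

[7] E. Gaar (2020) On different versions of the exact subgraph hierarchy for the stable set problem. arXiv:2003.13605.

[8] L. Galli & A.N. Letchford (2017) On the Lovász theta function and some variants. *Discr. Optim.*, 25, 159–174.

[9] M. Grötschel, L. Lovász & A. Schrijver (1988) *Geometric Algorithms and Combinatorial Optimization*. Berlin: Springer.

[10] G. Gruber & F. Rendl (2003) Computational experience with stable set relaxations. *SIAM J. Opt.*, 13, 1014–1028.

[11] L. Lovász (1979) On the Shannon capacity of a graph. *IEEE Trans. Inform. Th.*, 25, 1–7.

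[12] L. Lovász & A. Schrijver (1991) Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Opt.*, 1, 166–190.

[13] M.W. Padberg (1989) The Boolean quadric polytope: some characteristics, facets and relatives. *Math. Program.*, 45, 139–172.

[14] A. Samorodnitsky (1998) Extremal properties of solutions for Delsarte's linear program. Manuscript.

[15] A. Schrijver (1979) A comparison of the Delsarte and Lovász bounds. *IEEE Trans. Inform. Th.*, 25, 425–429.

[16] E.A. Yildirim & X. Fan-Orzechowski (2006) On extracting maximum stable sets in perfect graphs using Lovász's theta function. *Comput. Optim. Appl.*, 33, 229–247.
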